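\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\dob}{\bigcirc}
\newcommand{\dobH}{\bigcirc_{\mathrm{H}}}
\newcommand{\kb}{\mathbf{R}}
\newcommand{\kbo}{\mathbf{R}^{\mathrm{o}}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\out}{\mathit{out}_4^{+}}
\newcommand{\maxf}{\mathit{maxf}}
\newcommand{\outf}{\mathit{outf}}
\newcommand{\modpl}{\models_{\mathrm{PL}}}
\newcommand{\ent}{\mathrel{|\!\!\sim}}
\newcommand{\best}[1]{\max\nolimits_{\succeq_I}(\Vert #1\Vert)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Embedding Defeasible Conditional Obligation into\\ Constrained Input/Output Logic: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

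\begin{document}
\maketitle

\begin{abstract}
Parent has shown that the deontic fragment of his preference-based semantics embeds faithfully into constrained input/output (I/O) logic. For a finite set of obligations, with no normality conditionals and over replete models, Hanssonian obligation coincides with full meet constrained output, where the I/O operation is $\out$ and the input serves as the constraint. This paper gives a short proof under the same assumptions. One optimality condition is placed on pairs made up of a world and a set of norms. Eliminating one of its two quantifiers yields the maxfamily, and eliminating the other yields the best worlds. No case analysis is needed, and no set is extended to a maximal one. In the same setting, the $\exists\forall$ obligation operator is shown to coincide with full join constrained output, which strengthens Parent's partial result for that operator.
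\end{abstract}

\section{Introduction}

When not all norms can be obeyed, there are two familiar ways of deciding what ought to be done. One may rank the possible worlds and consult the best ones, following \citet{Hansson69}. Or one may keep as many norms as consistency permits and draw their consequences, as in the constrained input/output (I/O) logic of \citet{MT01}. The first method maximizes over worlds, the second over sets of norms.

Answering a challenge of \citet{Horty14}, \citet{Parent26} developed a semantics of the first kind in which specific obligations override general ones. His main theorem (Th.~3 there) embeds its deontic fragment faithfully into constrained I/O logic, for finite sets of obligations and replete models. The proof goes through two lemmas and two bridge theorems, followed by an argument for each direction.

This paper proves the same theorem by maximizing over worlds and sets of norms together. Given an input $a$, pair an $a$-world with a set of norms it complies with. Call the pair optimal if no such pair has a strictly larger set of norms. The condition can be read in two ways:
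\begin{itemize}
\item[(i)] the set of norms is maximal among those consistent with $a$;
\item[(ii)] the world is a best $a$-world, and the set contains all the norms it complies with.
\end{itemize}
The two sides of the embedding then make the same assertion, namely that the consequent is true at the world of every optimal pair.

The correspondence between best worlds and maximal consistent sets is classical. It is found in the theory of counterfactuals \citep{Lewis81} and in default reasoning \citep{Roos92,Makinson94,Freund98}. What is offered here is a shorter route through it, and none of these results is assumed. The arguments are compared in \S\ref{sec:related}.

\section{Framework}\label{sec:framework}

This section recalls the part of Parent's framework that the theorem concerns. Letters $a,b,x,y$ range over Boolean formulas. Consistency, $\modpl$ and $\Cn$ refer to classical propositional logic, and an empty conjunction is $\top$.

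Fix a finite set $\kbo$ of obligations. An obligation $r=\dob(y/b)$ has body $b(r)=b$ and head $h(r)=y$, and $\dob y$ abbreviates $\dob(y/\top)$. Put $\kb=(\emptyset,\kbo)$, where the first component records that there are no normality conditionals. All worlds are then equally normal, so the normality ordering is left out.

An obligation $r'$ \emph{overrides} $r$, written $r'\triangleright r$, if three conditions hold: their heads are jointly inconsistent in S5, given the alethic information; $b(r')$ is strictly stronger than $b(r)$; and $b(r')$ is consistent with $h(r)$. The relation $\triangleright$ is held fixed on both sides of the embedding. The proofs use none of its properties.

\begin{definition}[Ideality]\label{def:ideal}
An $\kb$-ordered model consists of a non-empty set $W$ of worlds, a Boolean valuation at each world, and the ordering
\[
u\succeq_I w \quad\text{iff}\quad V(u)\subseteq V(w).
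\]
Here $V(w)$ is the set of those $r\in\kbo$ such that $w\models b(r)\wedge\neg h(r)$ and $w\not\models b(r')$ for every $r'\in\kbo$ with $r'\triangleright r$.\footnote{Parent takes this way of ranking worlds from \citet{Delgrande20}.}
\end{definition}

The set of $a$-worlds is written $\Vert a\Vert$. An $a$-world $w$ is \emph{best} if there is no $a$-world $u$ with $u\succeq_I w$ and $w\not\succeq_I u$. The set of best $a$-worlds is written $\best{a}$.

\begin{definition}[Truth-conditions]\label{def:truth}
At any world of a model:
\begin{itemize}
\item $\Diamond a$ holds iff $\Vert a\Vert\neq\emptyset$;
\item $\dobH(x/a)$ holds iff $\best{a}\subseteq\Vert x\Vert$ (the Hanssonian rule);
\item $\dob(x/a)$ holds iff there is an $a\wedge x$-world $w$ such that every $a$-world $u\succeq_I w$ satisfies $x$ (the $\exists\forall$ rule).
\end{itemize}
\end{definition}

\begin{definition}[Repleteness, entailment]
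A model is replete if every consistent Boolean formula is true at one of its worlds. $(\Gamma,\kb)\ent A$ means that, in every replete $\kb$-ordered model, $A$ holds at each world satisfying all of $\Gamma$.
\end{definition}

The restriction to replete models is the standing assumption of the embedding \citep[\S5.2]{Parent26}. Such a model exists: take all Boolean valuations as worlds.

\section{Embedding into Constrained I/O Logic}

\subsection{Basic Definitions}

A norm is a pair $(b,y)$ of Boolean formulas. For a finite set $H$ of norms and an input $a$, put
\[
\m(H)=\{b\rightarrow y:(b,y)\in H\},\qquad a_H=a\wedge\bigwedge\m(H).
\]
The underlying I/O operation is basic reusable throughput \citep{MT00}. As in Parent's proof, it is used in the form
\begin{equation}\label{eq:out}
\out(H,a)=\Cn(a_H).
\end{equation}
Appendix~\ref{app} recalls why this agrees with the original definition.

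Let $N$ be a finite set of norms, and take the input as the constraint. The \emph{maxfamily} $\maxf(N,a,a)$ consists of the $\subseteq$-maximal $H\subseteq N$ for which $\out(H,a)$ is consistent with $a$, that is, for which $a_H$ is consistent. The \emph{outfamily} is
\[
\outf(N,a,a)=\{\out(H,a):H\in\maxf(N,a,a)\}.
\]
Its intersection is the \emph{full meet} constrained output, and its union the \emph{full join} constrained output. As usual, the intersection of the empty family is the set of all Boolean formulas.

\subsection{Embedding}

Parent's translation sends $r\in\kbo$ to the norm
\[
r^{\triangleright}=\Bigl(b(r)\wedge\bigwedge_{r'\triangleright r}\neg b(r'),\ h(r)\Bigr),
\]
the conjunction being omitted if nothing overrides $r$. From now on $N=\{r^{\triangleright}:r\in\kbo\}$, which is his $\kbo_{\triangleright}$.

Following \citet{vF73}, call
\[
S(w)=\{(b,y)\in N: w\models b\rightarrow y\}
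\]
the \emph{score} of $w$. The condition for $r\in V(w)$ in Def.~\ref{def:ideal} says that the body of $r^{\triangleright}$ is true at $w$ and its head false, that is, $r^{\triangleright}\notin S(w)$. Since every member of $N$ has the form $r^{\triangleright}$,
\begin{equation}\label{eq:score}
u\succeq_I w\quad\text{iff}\quad S(u)\supseteq S(w).
\end{equation}

\begin{definition}[Optimal pair]
Fix a model and an input $a$, and let $w\in W$ and $H\subseteq N$. The pair $(w,H)$ is optimal if $w\models a_H$ and
\begin{equation}\label{eq:opt}
\text{there are no } u\in W \text{ and } K\subseteq N \text{ with } K\supsetneq H \text{ and } u\models a_K. \tag{$\ast$}
\end{equation}
\end{definition}

\begin{lemma}[Two readings]\label{lem:two}
In a replete model, each of the following is equivalent to the optimality of $(w,H)$:
\begin{description}
\item[{\rm (i)}] $H\in\maxf(N,a,a)$ and $w\models a_H$;
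\item[{\rm (ii)}] $w\in\best{a}$ and $H=S(w)$.
\end{description}
\end{lemma}

\begin{proof}
For (i), eliminate $u$. By repleteness, (\ref{eq:opt}) says that $a_K$ is inconsistent whenever $H\subsetneq K\subseteq N$. Given $w\models a_H$, the formula $a_H$ is consistent, so this says that $H\in\maxf(N,a,a)$.

For (ii), eliminate $K$. By definition, $u\models a_K$ iff $u\models a$ and $K\subseteq S(u)$. So $(w,H)$ is optimal iff $w\models a$, $H\subseteq S(w)$, and no $a$-world $u$ has $S(u)\supsetneq H$. The instance $u=w$ lets us replace $H\subseteq S(w)$ by $H=S(w)$. By (\ref{eq:score}), the other two clauses then say that $w\in\best{a}$.
\end{proof}

\begin{theorem}[Faithfulness; \citealp{Parent26}, Th.~3]\label{th:main}
Let $\kb=(\emptyset,\kbo)$ with $\kbo$ finite, and let $N$ be the translation of $\kbo$. Over replete models, with $\out$ as the I/O operation, and for all Boolean $a$ and $x$,
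\[
(\emptyset,\kb)\ent\dobH(x/a)\quad\text{iff}\quad x\in\bigcap\outf(N,a,a).
\]
\end{theorem}

\begin{proof}
In any replete $\kb$-ordered model, $\dobH(x/a)$ holds
\begin{align*}
&\text{iff } w\models x \text{ for every optimal pair } (w,H) &&\text{(Lem.~\ref{lem:two}(ii))}\\
&\text{iff } \Vert a_H\wedge\neg x\Vert=\emptyset \text{ for every } H\in\maxf(N,a,a) &&\text{(Lem.~\ref{lem:two}(i))}\\
&\text{iff } a_H\modpl x \text{ for every } H\in\maxf(N,a,a) &&\text{(repleteness).}
\end{align*}
By (\ref{eq:out}), the last line says that $x\in\bigcap\outf(N,a,a)$. It does not depend on the model, and a replete model exists, so the theorem follows.
\end{proof}

The proof covers an inconsistent input, for which there are no optimal pairs and both sides hold. It also covers $N=\emptyset$ and $H=\emptyset$, and it does not need the translation to be injective. Parent's two bridge theorems (his Th.~1 and~2) are recovered by prefixing ``for some $H$'' to (i) and (ii).

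\begin{example}[The asparagus; see \citealp{Horty14}]
Let $\kbo=\{\dob\neg f,\dob n,\dob(f/s)\}$, with $f$ for eating with one's fingers, $n$ for using a napkin and $s$ for being served asparagus. The third obligation overrides the first, so $N=\{(\top\wedge\neg s,\neg f),(\top,n),(s,f)\}$. For input $s$, the optimal pairs are the pairs $(w,N)$ with $w\models s\wedge f\wedge n$. Both accounts therefore deliver $f$ and $n$, and neither delivers $\neg f$.
\end{example}

\begin{remark}
Repleteness cannot be dropped. For $\kbo=\{\dob p\}$ and input $\top$, the full meet output contains $p$. Yet $\dobH(p/\top)$ fails in a model whose only world falsifies $p$.
\end{remark}

For the $\exists\forall$ rule, Parent proves one implication. It becomes an equivalence when the meet is replaced by the join.

\begin{theorem}[$\exists\forall$ truth-conditions]\label{th:join}
Under the assumptions of Th.~\ref{th:main},
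\[
(\emptyset,\kb)\ent\dob(x/a)\quad\text{iff}\quad x\in\bigcup\outf(N,a,a).
\]
\end{theorem}

\begin{proof}
Fix a replete model and an $a$-world $w$. By (\ref{eq:score}), the $a$-worlds $u\succeq_I w$ are exactly the worlds satisfying $a_{S(w)}$, and $w$ is one of them. By repleteness, $w$ is thus a witness for the $\exists\forall$ rule iff $a_{S(w)}\modpl x$.

If $w$ is a witness, then $a_{S(w)}$ is consistent. As $N$ is finite, $S(w)$ is included in some $H\in\maxf(N,a,a)$, and so $a_H\modpl x$. Conversely, let $H\in\maxf(N,a,a)$ and $a_H\modpl x$. Repleteness gives a world $w\models a_H$, and Lem.~\ref{lem:two} gives $H=S(w)$, so $w$ is a witness.
\end{proof}

\begin{corollary}[\citealp{Parent26}, Th.~4]
Under the assumptions of Th.~\ref{th:main}, if $x\in\bigcap\outf(N,a,a)$, then $(\{\Diamond a\},\kb)\ent\dob(x/a)$.
\end{corollary}

\begin{proof}
If $\Diamond a$ holds in some model, then $a_{\emptyset}$ is consistent. As $N$ is finite, the maxfamily is non-empty. Hence the meet is included in the join, and Th.~\ref{th:join} applies.
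\end{proof}

The converse of the corollary fails. For $\kbo=\{\dob p,\dob\neg p\}$ and input $\top$, the outfamily is $\{\Cn(p),\Cn(\neg p)\}$. So $\dob(p/\top)$ is entailed, although $p$ is not in the meet.

\section{Related and Future Work}\label{sec:related}

The only earlier proof of Th.~\ref{th:main} that I know of is in \citet[Appendix~A]{Parent26}. The translation is his, and so is the observation leading to (\ref{eq:score}), which is his Lem.~1. He then compares the two notions of maximality directly, once in each direction. In one direction, a better world is turned into a larger consistent set, by two nested arguments by contradiction. In the other, the score of a world is extended to a member of the maxfamily, which is turned into a better world, with a separate case for an empty score.

The closest work outside this framework is Lewis's (\citeyear{Lewis81}) equivalence between ordering semantics and the premise semantics of \citet{Kratzer81}. Its counterpart for the default systems of \citet{Poole88} is treated by \citet{Makinson94} and \citet{Freund98}, and \citet{MT01} relate those systems to constrained I/O logic. \citet{Roos92} gives a version with priorities, in which the preferred interpretations are the models of the most reliable consistent sets of premises (Th.~32 of the 2024 reformulation). Ordering worlds by what they satisfy is common to this literature. Once (\ref{eq:score}) is noted, Th.~\ref{th:main} could be deduced from such results, but the comparison of the two maximality notions would then be left to the cited proof. Likewise, Th.~\ref{th:join} adapts to the present setting Horty's (\citeyear{Horty94}) link between van Fraassen's score-based ought and membership in some extension of a default theory.

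The saving made here lies in that comparison. The two inclusions are replaced by two ways of unfolding (\ref{eq:opt}). The first does not mention the ideality ordering. The second does not mention consistency, and holds in any model. Every step in the proof of Th.~\ref{th:main} is an equivalence, so both directions are obtained together, and the existence of a best world or of a maximal set is never invoked.

Theories with normality conditionals or with priorities among obligations lie outside Parent's theorem, and are not treated here. Another direction is mechanization. \citet{Steen26} has formalized constrained output, including the throughput operations, in Isabelle/HOL. Lem.~\ref{lem:two} is a natural candidate for connecting that development with preference models.

\appendix

\section{The Classical Form of $\out$}\label{app}

Equation (\ref{eq:out}) is due to \citet{MT00}, and the argument is included for completeness. Call a set $U$ of Boolean formulas complete if it is maximal consistent or contains every formula. Let $H^{+}$ be $H$ together with all pairs $(b,b)$, and let $H^{+}(U)=\{y:(b,y)\in H^{+}\text{ for some }b\in U\}$. The original definition reads
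\[
\out(H,a)=\bigcap\{\Cn(H^{+}(U)) : U\text{ complete},\ a\in U,\ H^{+}(U)\subseteq U\}.
\]
The pairs $(b,b)$ give $U\subseteq H^{+}(U)$, so each set in this intersection is $U$ itself. For complete $U$, the inclusion $H^{+}(U)\subseteq U$ is equivalent to $\m(H)\subseteq U$. Thus $\out(H,a)$ is the intersection of the complete sets containing $a_H$, which is $\Cn(a_H)$.

\end{document}
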